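# Robust Learning on the Internet: An Exact Solution Concept for Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite games with deterministic payoffs, played by learners who see only their own payoffs and who move on separate deterministic clocks. Friedman and Shenker proposed the serially unoverwhelmed set as a bound on the play of "reasonable" learners, and asked for the exact solution concept. We show that their bound needs a stronger hypothesis. We supply one, called robustness, which their stage learners satisfy. Robust learners converge to a subset of their set, the *serially uneclipsed set*, with an error that does not depend on the clocks. This set can be a single profile when theirs is the whole game. It is also exact: every distribution on it is approximated by some robust learners on some clocks, whose periods may have unequal lengths. We then find the exact solution concept under the original hypothesis. Under either hypothesis, both of the Stackelberg bounds that Friedman and Shenker suggested fail.

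## 1 Introduction

Users who share a network are playing a game that none of them can see. A user picks a sending rate, observes the service she gets, and after a while picks again. She does not know who else is present, and the others may be adjusting their rates far more or far less often than she does. A network designer who wants to predict the resulting allocation needs a solution concept suited to these conditions.

Friedman and Shenker (1998), henceforth FS, observed that dominated actions need not disappear in this setting. If the others react while a user is still evaluating an action, her different actions are evaluated against different behavior. FS therefore discard an action only when it is *overwhelmed*, meaning that its best payoff is below the worst payoff of some other action. Their main result, Theorem 6, asserts that reasonable learners converge to the set $O^\infty$ left by iterating this rule, provided their failure probabilities are small compared with the disparity between their clocks. They left the exact solution concept as their principal open problem.

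For an example of what $O^\infty$ misses, consider a link that gives one class of traffic strict priority over a single background user. Her choices have no effect on anyone else's payoff. The others cannot detect those choices, so they cannot react to them, however fast they are. She should discard her dominated actions whether or not they are overwhelmed. In general, news of a choice can travel only along chains of players, each of whom affects the payoff of the next.

This paper answers two questions. How far does this observation shrink the solution concept? What must be assumed of the learners for the answer to hold? Throughout, games are finite, payoffs and clocks are deterministic, and a player's periods may have unequal lengths, as in Theorem 6 of FS.

First, in Section 2, we define *robust* learners. A reasonable learner must find an action that has been best in every recent period. A robust learner must abandon an action that, in each recent period, was very likely to be worse than a fixed alternative. The stage learners of FS are robust.

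Second, in Section 3, we define the serially uneclipsed set $E^\infty\subseteq O^\infty$ and show that it is exactly the solution concept for robust learners (Theorems 2 and 3). Convergence requires no monotonicity and no condition on the ratio of the clocks. The result extends to every prescribed nesting of the clocks, including synchronous play. Some strengthening of reasonableness is unavoidable: Theorem 4 determines the solution concept for learners that are only reasonable, and it is not always contained in $O^\infty$. Theorem 5 settles Conjecture 1 and Question 1 of FS in the negative for both classes of learners.

Third, in Section 4, we give a game in which $E^\infty$ is one profile although no action is overwhelmed, and we draw a consequence for mechanism design.

## 2 Learning in Distributed Systems

### 2.1 Model

There are $P$ players. Player $i$ has a finite action set $A_i$ with at least two elements. Write $A=\prod_iA_i$ and $Q=\sum_i|A_i|$. Payoffs are given by $G:A\to[0,1]^P$. Let $\gamma$ be the smallest positive difference between two payoffs of the same player, with $\gamma=1$ if there is none. In our convergence theorems $G$ need only be in force from some time $t_0$ on, and the payoff function may vary with time before then.

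Player $i$ has a deterministic *clock* $T_i=\{0=t_i^0<t_i^1<\cdots\}$, whose elements are her *epochs*. Her $n$th *period* is $[t_i^n,t_i^{n+1})$. All periods have lengths between $\tau^->0$ and $\tau^+<\infty$. During period $n$ she holds an action $u_i(n)$. If $x(s)\in A$ is the profile played at time $s$, she then observes

$$\Gamma_i(n)=\int_{t_i^n}^{t_i^{n+1}}G_i(x(s))\,d\beta_i\!\left(\frac{s-t_i^n}{t_i^{n+1}-t_i^n}\right),$$

where the *weight* $\beta_i$ is a continuous distribution function with $\beta_i(0)=0$ and $\beta_i(1)=1$. Her history $h_i(n)$ lists her own actions and payoffs before period $n$. A *learner* is a measurable rule $L_i(\cdot\mid h_i(n))$ giving the distribution of $u_i(n)$. Players randomize independently.

For the rest of this section we consider one player and omit her subscript where we can. An *environment* specifies the law of $\Gamma(n)\in[0,1]$ given $h(n)$ and $u(n)$. Let $\mu_n(c)$ be the mean of this law when $u(n)=c$. It is a function of $h(n)$, and so a random variable.

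We often use the Azuma–Hoeffding inequality (Azuma 1967): the average of $K$ martingale differences, each at most $B$ in absolute value, exceeds $\theta$ in absolute value with probability at most $2\exp(-K\theta^2/2B^2)$.

### 2.2 Reasonable and Robust Learning Algorithms

We always take $0<\delta\le1$. The first definition is that of FS (Definitions 1–6), with mean payoffs and choice probabilities read as conditional on the player's whole history.

**Definition 1 (Reasonableness)** *A learner is* $(\epsilon,\delta,N,\omega)$-responsive *if the following holds in every environment and for every $m\ge N$. If $\mu_n(b)\ge\mu_n(a)+\delta$ for all $a\ne b$, all histories, and $m-N\le n<m$, then*

$$\Pr[L(b\mid h(m))>1-\epsilon]>1-\omega.$$

*It is* monotonic *if, with the past actions held fixed, $L(a\mid h)$ is nondecreasing in the payoffs earned by $a$ and nonincreasing in those earned by other actions. It is* reasonable *if it is both.*

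As in FS, put $\alpha=N\tau^+/\tau^-$.

Responsiveness demands nothing when two actions tie for best, or when a single period of the window is exceptional. The next definition closes both gaps.

**Definition 2 (Robustness)** *Let $\kappa\ge1$. A learner is* $(\epsilon,\delta,N,\omega,\kappa)$-robust *if, in every environment, for every $m\ge N$ and all actions $a\ne b$,*

$$\Pr[L(a\mid h(m))>\epsilon]\le\omega+\kappa\eta,\qquad\text{where }\ \eta=\max_{m-N\le n<m}\Pr[\mu_n(b)<\mu_n(a)+\delta].$$

The case $\eta=0$ shows that such a learner is $(Q\epsilon,\delta,N,Q\omega)$-responsive. Both properties are preserved when the parameters increase, so we may use common parameters for a group of different learners.

**Lemma 1** *In the notation of Definition 2, let $\bar\mu(c)$ be the average of $\mu_n(c)$ over a fixed nonempty set of periods in $[m-N,m)$. Then $\Pr[\bar\mu(b)-\bar\mu(a)\le3\delta/4]\le8\eta/\delta$.*

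Proof: Let $\phi$ be the fraction of these periods in which $\mu_n(b)<\mu_n(a)+\delta$. Then $\bar\mu(b)-\bar\mu(a)\ge\delta-2\phi$, so the event requires $\phi\ge\delta/8$. The mean of $\phi$ is at most $\eta$, and Markov's inequality applies. □

### 2.3 Example: Stage Learners

A *stage learner* with parameter $\epsilon$ works in stages of $\ell=\lceil\epsilon^{-3}\rceil$ periods. In each period of a stage she plays a favorite action with probability $1-\epsilon$ and each other action with probability $\epsilon/(|A_i|-1)$. The favorite is an action whose average payoff in the previous stage was within $\sqrt\epsilon/2$ of the highest. It may be any action in the first stage, or if some action went untried. This covers both the ordinary and the prioritized stage learners of FS.

**Theorem 1** *If $\epsilon\le\min(1/2,\delta^2)$, a stage learner is $(\epsilon,\delta,2\ell,\omega,8/\delta)$-robust, with*

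$$\omega=4|A_i|\exp\!\left(-\frac{\delta^2}{512|A_i|^2\epsilon}\right).$$

Proof: The last complete stage before period $m$ lies in $[m-2\ell,m)$. Condition on the history at its start and on its favorite. Each action $c$ then has a fixed probability $p_c\ge\epsilon/|A_i|$. Consider the averages over the stage of

$$\mathbf 1[u(n)=c]/p_c\qquad\text{and}\qquad \mathbf 1[u(n)=c]\,\Gamma(n)/p_c .$$

By Azuma–Hoeffding, outside an event of probability $\omega$ they are within $\delta/16$ of $1$ and of $\bar\mu(c)$ respectively, for every $c$. Their ratio is the observed average payoff of $c$. It lies in $[0,1]$, and is therefore within $\delta/8$ of $\bar\mu(c)$.

If also $L(a\mid h(m))>\epsilon$, then $a$ is eligible to be the favorite. Hence $\bar\mu(b)-\bar\mu(a)\le\sqrt\epsilon/2+\delta/4\le3\delta/4$. Now apply Lemma 1. □

## 3 Groups of Learners

### 3.1 Context and Definitions

A designer may know something about the clocks. Given a preorder $\preceq$ on the players, say that the clocks *respect* it if $j\preceq i$ implies $T_j\subseteq T_i$. The players in

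$$H_i=\{j\ne i:j\preceq i\}$$

then hold their actions throughout each period of $i$. If all players are equivalent, play is synchronous. If no two are comparable, the clocks are unrestricted, and we omit the subscript $\preceq$ below.

**Definition 3** *The* escape probability *of $S\subseteq A$ is $\limsup_{s\to\infty}\Pr[x(s)\notin S]$.*

*(i) $\mathcal C^{\rm rob}_\preceq$ is the smallest $S$ with the following property. For some $\delta>0$ and every $\kappa$, the escape probability tends to zero with $\epsilon+\omega$, uniformly over $N$, weights, clocks respecting $\preceq$, and groups of $(\epsilon,\delta,N,\omega,\kappa)$-robust learners.*

*(ii) $\mathcal C$ is the smallest $S$ whose escape probability tends to zero with $\epsilon+\delta+\omega\alpha$, uniformly over weights, clocks, and groups of $(\epsilon,\delta,N,\omega)$-reasonable learners.*

We will show that both smallest sets exist. Part (ii) is Definition 9 of FS, with the quantifiers used in the proof of their Theorem 6. That theorem asserts $\mathcal C\subseteq O^\infty$.

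We next identify the players who can find out which of two actions has been taken.

**Definition 4 (Audience)** *Fix a player $i$, distinct $a,b\in A_i$, a set $H$ of other players, and actions $w_H$ for them. Let*

$$X=\{v\in A: v_i\in\{a,b\},\ v_H=w_H\}.$$

*For distinct $k\notin H$ and $j\notin H\cup\{i\}$, draw an arc from $k$ to $j$ if $G_j$ differs at two profiles of $X$ that differ only in coordinate $k$. The* audience *$R_i(a,b;w_H)$ is the set of players other than $i$ that can be reached from $i$.*

Call the players outside $H\cup\{i\}\cup R_i(a,b;w_H)$ *uninformed*. No arc enters this set from outside, and $X$ is a product set. Hence:

$$\text{on }X,\text{ the payoffs of the uninformed depend only on the actions of the uninformed.}\tag{1}$$

Call a pair of profiles $(y,z)$ *$H$-compatible for $i$* if $y_i\ne z_i$, $y_H=z_H$, and $y$ and $z$ differ only on $\{i\}\cup R_i(y_i,z_i;y_H)$.

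**Definition 5** *An* $H$-defense *of $a\in A_i$ against $b$ is an $H$-compatible pair $(y,z)$ with $y_i=a$, $z_i=b$ and $G_i(y)\ge G_i(z)$. Given a nonempty product set $S\subseteq A$, we say $b$* eclipses *$a$ on $S$ if $a$ has no $H_i$-defense against $b$ with $y_{-i},z_{-i}\in S_{-i}$.*

Let $E^0=A$, and let $E^{k+1}_i$ consist of the actions in $A_i$ that are not eclipsed on $E^k$. Shrinking $S$ can only remove defenses, so the sets $E^k$ decrease. They stabilize after some number $r\le Q$ of rounds at the *serially uneclipsed set* $E^\infty_\preceq$.

Strict domination by a pure action compares the pairs with $y_{-i}=z_{-i}$, and overwhelming compares all pairs. Eclipsing lies between them. With $D^\infty$ the serially undominated set, we therefore have

$$D^\infty\subseteq E^\infty_\preceq\subseteq O^\infty .$$

Although the audience depends on the pair of actions, eclipsing is transitive.

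**Lemma 2** *An action that is eclipsed on $S$ is eclipsed by an action that is not itself eclipsed on $S$.*

Proof: Eclipsing implies strict domination on $S$, so it has no cycles. It suffices to show that if $b$ eclipses $a$ and $c$ eclipses $b$, then $c$ eclipses $a$.

Put $H=H_i$. Take an $H$-compatible pair $(y,z)$ with $y_i=a$, $z_i=c$ and $y_{-i},z_{-i}\in S_{-i}$. Write $R(\cdot,\cdot)$ for audiences at $y_H$, and let $U$ be the set of players who are uninformed for both $(a,b)$ and $(b,c)$. For $j\in U$, (1) gives

$$G_j(a,y_H,\cdot)=G_j(b,y_H,\cdot)=G_j(c,y_H,\cdot),$$

and this function is independent of every coordinate in $R(a,b)\cup R(b,c)$. So no arc enters $U$ in the graph for $(a,c)$, and $R(a,c)\subseteq R(a,b)\cup R(b,c)$.

Let $w_i=b$, and let $w$ agree with $z$ on $R(a,b)$ and with $y$ elsewhere. Both $(y,w)$ and $(w,z)$ are $H$-compatible, so $G_i(y)<G_i(w)<G_i(z)$. □

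### 3.2 Convergence Results

Generate all choices from independent uniform random variables, one for each epoch of each player. Fix a period $n$ of player $i$. Let $x^c$ be the play obtained from the same variables when $i$ is *frozen* at $c$ from $t_i^n$ on, that is, made to play $c$ forever. Let $\Gamma^c_i(n)$ be her payoff for period $n$ in this play.

Her own variable for period $n$ is independent of $h_i(n)$ and of the plays $x^c$. When $u_i(n)=c$, the plays $x$ and $x^c$ agree until the period ends. Thus the game presents her with the environment given by the conditional laws of $\Gamma_i^c(n)$ given $h_i(n)$. In particular,

$$\mu_n(c)=\mathbb E[\Gamma^c_i(n)\mid h_i(n)].\tag{2}$$

**Lemma 3** *Let $t_i^n\ge t_0$, let $s$ lie in period $n$ of $i$, and let $H$ be a set of other players with no epoch in $(t_i^n,s]$. For $a\ne b$, the pair $(x^a(s),x^b(s))$ is $H$-compatible for $i$, whatever learners are used.*

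Proof: The two plays agree before $t_i^n$, and at $t_i^n$ they differ only for $i$. The players in $H$ therefore hold the same actions in both throughout $[t_i^n,s]$, and both plays stay in the corresponding set $X$ on that interval.

Suppose the actions of the uninformed players first differ at a time $t\le s$. By (1), each of them has had the same actions and payoffs in both plays before $t$. Those who move at $t$ have the same history and the same random variable in both, so they make the same choice. This is a contradiction. □

We can now prove the main convergence theorem.

**Theorem 2** *Let the clocks respect $\preceq$, and let every player be $(\epsilon,\delta,N,\omega,\kappa)$-robust with $\delta\le\gamma/2$. Then for every $s\ge t_0+r(N+1)\tau^+$,*

$$\Pr[x(s)\notin E^\infty_\preceq]\le(10\kappa Q/\gamma)^r(\epsilon+\omega).$$

Proof: Put $s_k=t_0+k(N+1)\tau^+$ and $p_k=(10\kappa Q/\gamma)^k(\epsilon+\omega)$. Equation (2) involves frozen plays, so we prove a stronger statement by induction on $k$:

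> Freeze any set of players, each at a fixed action of $E^k$ from a fixed one of her epochs on. Then $\Pr[x(s)\notin E^k]\le p_k$ for all $s\ge s_k$.

This is trivial for $k=0$. Assume it for $k$. Take a group whose frozen actions lie in $E^{k+1}$, and a time $s\ge s_{k+1}$. Let $i$ be a player who is not yet frozen at $s$, and let $a\in E_i^k\setminus E_i^{k+1}$. By Lemma 2, some $b\in E_i^{k+1}\subseteq E_i^k$ eclipses $a$ on $E^k$. Let $m$ be the period of $i$ containing $s$. Then $m\ge N$ and $t_i^{m-N}\ge s_k$.

Fix $n$ with $m-N\le n<m$. The induction hypothesis applies to both $x^a$ and $x^b$, since $a,b\in E_i^k$. Let $W$ be the $\beta_i$-weight of the times in period $n$ at which either play is outside $E^k$. Then $\mathbb EW\le2p_k$.

At all other times in the period, the two profiles lie in $E^k$ and are $H_i$-compatible by Lemma 3. Since $b$ eclipses $a$, the payoff under $b$ is then higher by at least $\gamma$. Hence

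$$\Gamma_i^b(n)-\Gamma_i^a(n)\ge\gamma-2W.$$

By (2) and Markov's inequality,

$$\Pr[\mu_n(b)<\mu_n(a)+\delta]\le\Pr\big[\mathbb E[W\mid h_i(n)]>\gamma/4\big]\le8p_k/\gamma.$$

Robustness now gives $\Pr[x_i(s)=a]\le\epsilon+\omega+8\kappa p_k/\gamma$. Summing over $i$ and $a$, and using the induction hypothesis once more,

$$\Pr[x(s)\notin E^{k+1}]\le p_k+Q(\epsilon+\omega+8\kappa p_k/\gamma)\le p_{k+1}.$$

The theorem is the case $k=r$ with nobody frozen. □

Taking $\delta=\gamma/2$ in Theorem 1 gives the following.

**Corollary 1** *For stage learners with parameters $\epsilon_i\le\epsilon\le\gamma^2/4$, on any clocks respecting $\preceq$, the escape probability of $E^\infty_\preceq$ is at most $C\epsilon$, where $C$ depends only on the game.*

Corollary 1 of FS has $O^\infty$ in place of $E^\infty_\preceq$, and requires the $\epsilon_i$ to be polynomially related.

### 3.3 Minimal Solution Concepts

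No smaller set will do, even if the learners are also monotonic and satisfy the condition of FS on $\omega\alpha$.

**Theorem 3** *Fix a game, a preorder $\preceq$, weights $\beta_i$, a distribution $\nu$ on $E^\infty_\preceq$, and $\delta,\zeta\in(0,1]$. There are periodic clocks respecting $\preceq$, and monotonic $(\epsilon,\delta,N,\omega,8Q^2/\delta)$-robust learners with $\epsilon<\zeta$ and $\omega\alpha<\zeta$, such that*

$$\liminf_{t\to\infty}\frac1t\int_0^t\Pr[x(s)=v]\,ds\ge\nu(v)-\zeta\qquad\text{for every }v\in A.\tag{3}$$

The players will take turns testing their actions. During a test, the audience works out which action is being tried and plays the corresponding half of a defense. No surviving action then looks inferior, and between tests the players are free to follow $\nu$.

Proof: Write $S=E^\infty_\preceq$ and fix $d^*\in S$. For each $i$, each $a\in S_i$ and each $b\ne a$, choose an $H_i$-defense $(y,z)$ of $a$ against $b$ with $y_{-i},z_{-i}\in S_{-i}$. We will choose $\epsilon\le1/Q$ first, then constants $M$ and $\sigma$, and finally a large integer $K$. Put $\lambda=e^{-\sqrt K}$, with $K$ large enough that $\lambda\le\epsilon$.

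*Step 1: Moves.* Time is divided into blocks with identical schedules. Throughout a block, player $j$ is either *active* or *idle* and has a *default* action $d_j$. If she is active, $d_j=d_j^*$. Let $d_j'$ be her first action other than $d_j$, in a fixed order. Each of her periods is assigned one of five moves.

- *Command* $c\in S_j$: play $c$ if active and $d_j$ if idle.
- *Attempt* $c\in A_j$: play $c$ with probability $\epsilon$, and otherwise $d_j$.
- *Test*: play each action other than $d_j$ with probability $\epsilon$, and otherwise $d_j$.
- *Lottery*: play $d_j'$ with probability $\lambda$, and otherwise $d_j$. She *wins* if she plays $d_j'$.
- *Record*: let $c$ and $\Gamma$ be the action and payoff of her preceding period. If $c\ne d_j$, play $c$ with probability $\epsilon\Gamma$. If $c=d_j$, play $d_j'$ with probability $\epsilon(1-\Gamma)$. With the remaining probability play $d_j$.

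Where no move is specified, she commands $d_j^*$.

In a record, let $I$ indicate that she departs from $d_j$. The *recorded value* $\hat\Gamma$ is $I/\epsilon$ if $c\ne d_j$, and $1-I/\epsilon$ if $c=d_j$. It has conditional mean $\Gamma$, satisfies $|\hat\Gamma|\le1/\epsilon$, and can be read from her own actions.

Every other decision below depends only on her own past actions. With those fixed, payoffs therefore matter only in a record. There, raising the payoff of $c$ raises the probability of $c$ and of no other action. So the learners are monotonic.

*Step 2: Trials.* Fix one of the chosen defenses, with data $i,a,b,y,z$ and $H=H_i$. Let $X$ and $R$ be the set and audience of Definition 4 at $y_H$. Order $R$ by distance from $i$, and give each $j\in R$ a *parent*, her predecessor on a shortest path from $i$.

For each $j\in R$, choose $v^{j,a},v^{j,b}\in X$ that differ only in the parent's coordinate and give $j$ different payoffs. If the parent is $i$, label them so that $v_i^{j,c}=c$. If the parent is not $i$, there is no arc from $i$ to $j$, so $G_j$ does not depend on coordinate $i$ on $X$.

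A *trial* lasts two units of time. The second unit is a single period for everyone, in which $i$ records. The first unit is a single period for $i$, who tests, and for each $h\in H$, who commands $y_h$. The remaining players divide the first unit in a common way, as follows.

If $R$ is nonempty, they begin with $2M|R|$ equal periods of total length $\sigma<1$. These form $M$ rounds of two periods for each $j\in R$, in order. In the first period of a round for $j$, each $l\notin H\cup\{i\}$ attempts $v_l^{j,g}$. Here $g\in\{a,b\}$ is $l$'s *guess* if she is $j$'s parent, and is immaterial otherwise. In the second period, $j$ records.

To define $j$'s guess, let $f_j^c(\epsilon)$, for $c\in\{a,b\}$, be her expected payoff when $i$ plays $c$, $H$ plays $y_H$, and each other player $l$ independently plays $v_l^{j,c}$ with probability $\epsilon$ and $d_l^*$ otherwise. She guesses the $c$ for which $f_j^c(\epsilon)$ is nearer to the average of her $M$ recorded values, with ties going to $a$.

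The rest of the first unit is one period for the players outside $H\cup\{i\}$. Each $j\in R$ commands $y_j$ if she guessed $a$, and $z_j$ if she guessed $b$. Each uninformed $j$ commands $y_j=z_j$. The set $H\cup\{i\}$ is downward closed under $\preceq$, so these epochs respect $\preceq$.

The function $f_j^c$ is a polynomial with $f_j^c(1)=G_j(v^{j,c})$. Hence $f_j^a-f_j^b$ is not identically zero. Choose $\epsilon<\zeta$ to avoid the roots of these finitely many polynomials, over all the defenses.

Suppose everyone is active and $i$ plays $c\in\{a,b\}$. If $j$'s parent is $i$ or has guessed $c$, then $j$'s recorded values are independent and bounded, with mean $f_j^c(\epsilon)$. So for large $M$, all of $R$ guesses $c$ with probability at least $1-\delta/16$. Choose $\sigma$ with $\beta_i(\sigma)\le\delta/16$ for every $i$. Then, given the entire play before a trial in which everyone is active,

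$$i\text{'s expected test payoffs from }a\text{ and }b\text{ are within }\delta/8\text{ of }G_i(y)\text{ and }G_i(z).\tag{4}$$

*Step 3: Blocks.* A *batch* is $K$ consecutive trials of one defense. It belongs to the player who tests. A block consists of one batch for each defense, then a common unit period in which everyone holds a lottery, and then, for each $v\in S$, $\lceil\nu(v)K^3\rceil$ common unit periods in which $v$ is commanded.

For a trial with test period $n$ and any $c\in A_i$, put

$$Y(c)=\frac{\mathbf 1[u_i(n)=c]\ \hat\Gamma}{L_i(c\mid h_i(n))},$$

where $\hat\Gamma$ is the value that $i$ records after the test. Let $\hat\mu(c)$ be the average of $Y(c)$ over a batch.

Player $i$ *clears* $a\in A_i$ if, for every $b\ne a$, one of her batches in the block has $\hat\mu(a)\ge\hat\mu(b)-\delta/2$. A maximizer of $\hat\mu$ in any one batch is cleared, so some action always is. She is active in the next block if she clears all of $S_i$ or wins the lottery. Otherwise she is idle, and her default is her first cleared action. Everyone is active in the first block.

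*Step 4: Robustness.* Place player $i$ in an arbitrary environment. We have $|Y(c)|\le\epsilon^{-2}$ and $\mathbb E[Y(c)\mid h_i(n)]=\mu_n(c)$. Let $\bar\mu(c)$ be the average of $\mu_n(c)$ over the test periods of a batch. By Azuma–Hoeffding,

$$\Pr\big[|\hat\mu(c)-\bar\mu(c)|>\delta/8\big]\le e_K:=2\exp(-K\delta^2\epsilon^4/512).\tag{5}$$

Let $N$ be twice the largest number of periods that any player has in a block. For $m\ge N$, the block preceding the one that contains period $m$ lies in $[m-N,m)$.

If $L_i(a\mid h_i(m))>\epsilon$, then either $a$ is the default, or $i$ is active and $a\in S_i$. In both cases, she cleared $a$ or won the lottery in the preceding block. If she cleared $a$, then for any given $b$ one of her at most $Q^2$ batches has $\hat\mu(b)-\hat\mu(a)\le\delta/2$. Unless one of these two estimates is off by more than $\delta/8$, that batch has $\bar\mu(b)-\bar\mu(a)\le3\delta/4$. Lemma 1 and (5) give

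$$\Pr[L_i(a\mid h_i(m))>\epsilon]\le\lambda+2Q^2e_K+8Q^2\eta/\delta.$$

So for large $K$ the learners are robust with $\omega=2\lambda$. Since $N=O(K^3)$ and $\tau^\pm$ do not depend on $K$, we have $\omega\alpha\to0$.

*Step 5: Long-run play.* Return to the game, and suppose everyone is active in some block. Apply Azuma–Hoeffding as in (5), now conditioning on the entire past play and using (4). For each defense, except with probability $2e_K$,

$$\hat\mu(a)\ge G_i(y)-\delta/4\ge G_i(z)-\delta/4\ge\hat\mu(b)-\delta/2.\tag{6}$$

So everyone is active in the next block, except with probability at most $q_K=2Q^2e_K$. Moreover, whatever the state of a block, all players win its lottery with probability $\lambda^P$. If $\pi_k$ is the probability that someone is idle in block $k$, then

$$\pi_1=0,\qquad\pi_{k+1}\le q_K+(1-\lambda^P)\pi_k.$$

Hence $\pi_k\le q_K\lambda^{-P}$ for all $k$, and this bound tends to zero as $K\to\infty$. The share of a block taken by the final periods that command $v$ tends to $\nu(v)$. This proves (3). □

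**Corollary 2** *For every game and every preorder, $\mathcal C^{\rm rob}_\preceq=E^\infty_\preceq$. For synchronous play this set is $D^\infty$. For unrestricted clocks it is $O^\infty$ whenever each $G_j$ is one-to-one.*

Proof: Combine Theorem 2 with Theorem 3 for point masses. In synchronous play $H_i$ contains every other player, so eclipsing is domination. If $H_i$ is empty and each $G_j$ is one-to-one, every audience contains all the other players, so eclipsing is overwhelming. □

After their Theorem 7, FS ask whether synchronous play is confined to a set smaller than $D^\infty$, such as the rationalizable actions. It is not, since the learners of Theorem 3 are reasonable.

### 3.4 Learners That Are Only Reasonable

Without robustness, a different elimination rule applies. It either reduces a player to one action or removes nothing. It also lets the players in $H$ hold actions that have already been eliminated.

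**Definition 6** *Let $F^0=A$. Set $F_i^{k+1}=\{b\}$ if no $a\ne b$ has, for any set $H$ of other players, an $H$-defense $(y,z)$ against $b$ with $y_j,z_j\in F_j^k$ for all $j\notin H\cup\{i\}$. If there is no such $b$, set $F_i^{k+1}=A_i$.*

Taking $H$ to be all the other players shows that such a $b$ is strictly dominant in the whole game, and hence unique. The sets $F^k$ decrease, and stabilize at $F^\infty=F^P$.

**Theorem 4** *For every game, $\mathcal C=F^\infty$. More precisely:*

*(i) Let every player be $(\epsilon,\delta,N,\omega)$-responsive, with $\delta\le\gamma/2$ and $P\epsilon\le\gamma/16$. For $s\ge t_0+(PN+1)\tau^+$,*

$$\Pr[x(s)\notin F^\infty]\le P\epsilon+C\omega\alpha,$$

*where $C$ depends only on the game.*

*(ii) For any weights, any distribution $\nu$ on $F^\infty$, and $\delta,\zeta\in(0,1]$, there are periodic clocks and $(\epsilon,\delta,N,\omega)$-reasonable learners, with $\epsilon<\zeta$ and $\omega\alpha<\zeta$, that satisfy (3).*

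Proof: (i) Call $j$ *pinned in $F^k$* if $F_j^k$ is a singleton $\{b_j\}$. She *lapses* at an epoch if her learner there gives $b_j$ probability at most $1-\epsilon$. Put $s_k=s-((P-k)N+1)\tau^+$. Let $B_k$ be the event that some player pinned in $F^k$ lapses in $[s_k,s]$. Thus $B_0$ is empty.

Let $i$ be pinned in $F^{k+1}$ but not in $F^k$, and put $b=b_i$. For each period $n$ of $i$ contained in $[s_k,s]$, let $\phi_n(h,c)$ be the probability, given $h_i(n)=h$, that in $x^c$ some player pinned in $F^k$ lapses during that period. Call $(h,c)$ *bad* if $\phi_n(h,c)>\gamma/16$. We have

$$\phi_n(h_i(n),u_i(n))\le\Pr[B_k\mid h_i(n),u_i(n)],$$

and the right side is a martingale in $n$. By Doob's maximal inequality, $i$ meets a bad pair with probability at most $16\Pr[B_k]/\gamma$.

Suppose $a\ne b$ and neither $(h,a)$ nor $(h,b)$ is bad. For a time $t$ in period $n$, let $H$ be the set of other players with no epoch in $[t_i^n,t]$. By Lemma 3, the pair $(x^a(t),x^b(t))$ is $H$-compatible. Each player outside $H\cup\{i\}$ chose her current action during period $n$. So in each of the two plays, given $h$, all these actions lie in $F^k$ except with probability $\gamma/16+P\epsilon\le\gamma/8$. When they do so in both plays, Definition 6 makes the payoff under $b$ higher by at least $\gamma$. Integrating over $t$, for almost every such $h$,

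$$\mu_n(b)-\mu_n(a)\ge\gamma-2\cdot2\cdot\gamma/8\ge\delta.$$

Declare all pairs at the exceptional null set of histories bad as well. Now modify $i$'s environment: at a bad pair $(h,c)$, pay $1$ if $c=b$ and $0$ otherwise. Since $b$ is strictly dominant, $G_i(b,\cdot)\ge\gamma$ and $G_i(a,\cdot)\le1-\gamma$. So in the modified environment, $b$ is better than every other action by $\delta$ at every history in these periods.

Player $i$ has at most $2P\alpha$ epochs in $[s_{k+1},s]$. In the modified environment, responsiveness bounds the probability of a lapse at each by $\omega$. The two environments can be coupled to agree until a bad pair is met. Summing over $i$,

$$\Pr[B_{k+1}]\le(1+16P/\gamma)\Pr[B_k]+2P^2\omega\alpha.$$

Hence $\Pr[B_P]\le C\omega\alpha$. Every action held at time $s$ was chosen in $[s_P,s]$, so $\Pr[x(s)\notin F^\infty]\le\Pr[B_P]+P\epsilon$.

(ii) Put $S=F^\infty$. For each $i$ and each $b$ with $S_i\ne\{b\}$, Definition 6 supplies an action $a\ne b$, a set $H$, and an $H$-defense $(y,z)$ of $a$ against $b$ whose coordinates outside $H\cup\{i\}$ lie in $S$. Every player has at least one such $b$. Use these defenses in the construction of Theorem 3, with $Q\epsilon<\zeta$ and three changes.

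1. Each $h\in H$ has a single period spanning the whole batch, in which she attempts $y_h$.
2. A block contains $K$ batches for each defense.
3. If some $b$ satisfies $\hat\mu(b)>\hat\mu(a)+\delta/2$ for all $a\ne b$ in all of $i$'s batches, she clears only $b$. Otherwise she clears every action.

Monotonicity holds as before. Suppose $b$ is best by $\delta$ throughout a window of $N$ periods. By (5), except with probability $\lambda+O(Ke_K)$, the player clears only $b$ and loses the lottery in the preceding block. She is then idle with default $b$, or active with $S_i=\{b\}$. In either case she plays $b$ with probability greater than $1-Q\epsilon$. So for large $K$ she is $(Q\epsilon,\delta,N,2\lambda)$-reasonable. Now $N=O(K^3)$ and $\tau^+=O(K)$, so again $\omega\alpha\to0$.

In the game, suppose everyone is active in a block. In each batch, independently, $H$ plays $y_H$ with probability at least $\epsilon^P$. Conditional on this, (4) holds, and (6) holds except with probability $2e_K$. So every defense satisfies (6) in at least one batch, except with probability

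$$q_K=Q\big((1-\epsilon^P)^K+2Ke_K\big).$$

In that case no $b$ with $S_i\ne\{b\}$ is the only cleared action, and everyone stays active. Since $q_K\lambda^{-P}\to0$ and the batches take time $O(K^2)$, the rest of Step 5 applies unchanged. □

**Corollary 3** *The inclusion $\mathcal C\subseteq O^\infty$ fails in some $2\times2$ games.*

Proof: Consider the following game.

| | L | R |
|---|---|---|
| T | 1, 1 | 1, 0 |
| B | 0, 0 | 0, 1 |

Here $O^\infty=\{(T,L)\}$. The column player has no strictly dominant action, so $F^\infty=\{T\}\times\{L,R\}$. □

The row player seldom experiments with $B$, but she may hold each experiment for many of her opponent's periods. If the opponent's window is long enough, it nearly always contains such a stretch, and responsiveness places no demand on her. The proof in FS treats an experiment as unlikely in each period, which is no longer true once we condition on the opponent's history.

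There is a separate gap in their Theorem 2, which derives the elimination of inferior actions from monotonicity. A lone player whose three actions pay $1$, $1$ and $0$ has $F^\infty=A$. By Theorem 4, she can be reasonable and play the worst action almost always.

### 3.5 The Stackelberg Conjecture and Question

FS build a Stackelberg version $S^\Upsilon$ of any solution concept $\Upsilon$ by backward induction. The players are divided into ordered groups. Each group answers every choice of the earlier groups with some profile from $\Upsilon$ of the game it faces, given the answers of the later groups. The set $S^\Upsilon$ collects the outcomes over all orderings and all such answers.

Let $Corr$ be the support of the set of correlated equilibria. Conjecture 1 of FS is that $S^{Corr}\subseteq\mathcal C$. Their Question 1 asks whether $\mathcal C\subseteq S^{D^\infty}$.

**Theorem 5** *Each of these inclusions fails in some game, both for $\mathcal C$ and for $\mathcal C^{\rm rob}$.*

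Proof: Give three players the actions $\{0,1\}$. Players 2 and 3 each get $1$ if $x_2=x_3$, and $0$ otherwise. Player 1 gets $(x_1+2x_2)/3$. Let player 1 lead, and let the others answer $0$ with the equilibrium $(1,1)$ and answer $1$ with the equilibrium $(0,0)$. She then chooses $0$, so $(0,1,1)\in S^{Corr}$. But her audience is empty for every $H$, so $0$ has no defense against $1$. Hence $E_1^\infty=F_1^\infty=\{1\}$.

For the question, take the game of Section 3.5 of FS.

| | L | R |
|---|---|---|
| T | 1, 1 | .3, .6 |
| B | .6, .3 | 0, 0 |

Every ordering yields $(T,L)$, so $S^{D^\infty}=\{(T,L)\}$. With $H$ empty, each player is in the other's audience. The pair $((B,L),(T,R))$ defends $B$ against $T$, and the reversed pair defends $R$ against $L$. Thus $E^\infty=F^\infty=A$. □

FS expected all learners to reach $(T,L)$ in the second game. Theorem 3 gives robust, reasonable learners who play $(B,R)$ almost always. The expectation is correct for robust learners on nested clocks, however. If $1\preceq2$, then $L$ eclipses $R$, after which $T$ eclipses $B$. This remains true under small changes in the payoffs, so with nested clocks Theorem 2 improves on $O^\infty$ for an open set of games.

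## 4 Solvability and Mechanism Design

### 4.1 Solvable Games

Even with unrestricted clocks, the gap between $E^\infty$ and $O^\infty$ can be as large as possible.

**Theorem 6** *There is a three-player game in which $O^\infty=A$ and $E^\infty$ is a single profile.*

Proof: Let $A_1=\{a,b,c\}$ and $A_2=A_3=\{0,1\}$. The payoffs, before division by 3, are as follows.

- Player 1 gets $2x_2+1$ from $b$, and $2x_2$ from $a$ or $c$.
- Player 2 gets $1$ from action $0$. From action $1$ she gets $2$ if $(x_1,x_3)=(c,1)$, and $0$ otherwise.
- Player 3 gets $1$ from action $0$. From action $1$ she gets $2$ if $x_1=a$, and $0$ otherwise.

Every action has a payoff of at most $1$ and a payoff of at least $1$, so none is overwhelmed.

When $x_1\in\{a,b\}$, player 2's payoff depends only on her own action. She is therefore uninformed for this pair, and $b$ eclipses $a$. Once $a$ is gone, player 3's action $1$ is overwhelmed. Then player 2's action $1$ is overwhelmed, and then $c$ is. Hence $E^\infty=\{(b,0,0)\}$. □

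### 4.2 Implications for Mechanism Design

A finite mechanism is a map $g$ from $A$ to a set of outcomes. A utility profile $V$ turns it into the game $G_i=V_i\circ g$. By Corollary 2, the mechanism implements a social choice function for robust learners exactly when, at every $V$, it maps all of $E^\infty_\preceq$ to the chosen outcome.

**Theorem 7** *Suppose the clocks are unrestricted and no agent is ever indifferent between distinct outcomes. Then a finite mechanism implements a social choice function for robust learners if and only if it does so with the solution concept $O^\infty$.*

Proof: Take distinct $a,b\in A_i$. If $g(a,\cdot)=g(b,\cdot)$, neither action eclipses or overwhelms the other. Otherwise the outcomes differ against some profile of the other players, and so do all their payoffs. The audience then contains all the other players, and eclipsing is overwhelming. Hence $E^\infty=O^\infty$. □

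So a designer can go beyond $O^\infty$ only by controlling the clocks or by exploiting indifference. Indifference is common in networks, where a user cares only about her own service.

## 5 Related Work

The closest work is FS. The model, the stage learners, and the device of letting fast players answer within a slow player's period are all theirs. Their Theorem 9 says that $O^\infty$ cannot be improved by an elimination rule that consults only the payoffs of the player concerned. Eclipsing consults the payoffs of the others, so it lies outside that class.

Greenwald, Friedman and Shenker (2001) study this setting by simulation. Friedman, Shor, Shenker and Sopher (2004) study it in the laboratory, and the experimentation cascades they report resemble the effect behind Corollary 3. Kash, Friedman and Halpern (2009) prove convergence of stage learners in large anonymous games whose best-reply dynamics converge. We know of no earlier exact solution concept for the learners of FS.

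Induction over rounds of elimination is the method of Milgrom and Roberts (1990). For synchronous play, Nisan and Zerah (2026) prove that a broad class of "domination-avoiding" learners discards serially dominated actions. The synchronous case of Theorem 2 is a result of this known type.

Overwhelming appears as minimax domination in Halpern and Pass (2013), who characterize its iteration for players who believe that their deviations may be detected. It is also close to the obvious dominance of Li (2017). Arribillaga, Massó and Neme (2024) interpolate between ordinary and obvious dominance by holding fixed the players in one's own cell of a given partition. Eclipsing makes the same kind of comparison, but the players held fixed are determined by the payoffs, the clocks, and the pair of actions.

The construction in Theorem 3 borrows three familiar ideas. These are statistical review over long blocks (Radner 1985), payoff-based testing with random restarts (Foster and Young 2006), and the use of actions as messages (Hart and Mansour 2010).

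## 6 Open Questions

Our lower bounds use learners tailored to the game and clocks whose periods vary in length. Theorem 2 still applies when each player moves at a constant rate, or when all players are stage learners, but we do not know the exact solution concept in those cases. We also have not determined whether the responsive learning automata of FS are robust.

The audience depends on exact equalities between payoffs. If observations are noisy and the ratio of the clocks is bounded, a weak influence should carry little information within one period, and a quantitative form of Lemma 3 would be useful.

Finally, Theorem 6 shows that more games are solvable than $O^\infty$ reveals. It remains open whether, with unrestricted clocks, more social choice functions are implementable.

## References

[1] R. P. Arribillaga, J. Massó, and A. Neme. Obvious strategy-proofness with respect to a partition. arXiv:2409.05315, 2024.

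[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[3] D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[4] E. J. Friedman and S. Shenker. Learning and implementation on the Internet. Manuscript, August 1998.

[5] E. Friedman, M. Shor, S. Shenker, and B. Sopher. An experiment on learning with limited information: nonconvergence, experimentation cascades, and the advantage of being slow. *Games and Economic Behavior*, 47:325–352, 2004.

[6] A. Greenwald, E. J. Friedman, and S. Shenker. Learning in network contexts: experimental results from simulations. *Games and Economic Behavior*, 35:80–123, 2001.

[7] J. Y. Halpern and R. Pass. Game theory with translucent players. arXiv:1308.3778, 2013.

[8] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69:107–126, 2010.

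[9] I. A. Kash, E. J. Friedman, and J. Y. Halpern. Multiagent learning in large anonymous games. In *Proc. AAMAS*, 2009.

[10] S. Li. Obviously strategy-proof mechanisms. *American Economic Review*, 107:3257–3287, 2017.

[11] P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58:1255–1277, 1990.

[12] N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[13] R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 53:1173–1198, 1985.
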